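# The Logarithmic Price of Alignment-Free Input Mixup for Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

iGraphMix builds a virtual node by sampling neighbors from two parents, without aligning their neighborhoods. However, the resulting neighborhood need not lie between those of the parents. For a fixed mixing ratio, degree $\Delta$, and features in $[0,1]^d$ with fixed $d\ge3$, its expected transport distance from the intended mixture can be of order $\Delta^{1-1/d}$ even when the parents look identical. This paper determines how far better edge sampling can reduce this error. We consider all samplers that choose edges before the parents are paired and whose counts in every box of feature space have at most square-root error. We prove that dividing the additive error by $R$ forces, in the worst case, an error of $\Omega(\log\min\{R,\Delta\})$ times the distance between the parents. This holds even if the sampler sees the whole graph. We attain the bound with coordinated masks that keep the sampling law of iGraphMix at each parent. With no additive error, the optimal factor is $\Theta(\log\Delta)$ for $\ell_1$ and $\ell_2$ features, uniformly over all dimensions $d\ge2$.

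## 1 Introduction

*Mixup* (Zhang et al., 2018) trains a network on convex combinations of examples. The mixed label is plausible because the mixed input lies between its parents. In particular, two similar examples produce a third that resembles both.

In node classification, an input includes an unordered set of neighbors. Jeong et al. (2024) point out that two such sets may differ in size and have no given correspondence. They call these the *irregularity* and *alignment* issues. Their method, iGraphMix, avoids both by keeping each edge of one parent with probability $\lambda$ and each edge of the other with probability $1-\lambda$. They leave the search for a better edge sampler to future work.

Independent sampling gives up the property that motivates Mixup. Even if both parents have the same neighbor features, the virtual node loses some features and receives others twice. Matching the two neighborhoods repairs this, but matching is the step that iGraphMix was designed to avoid. We therefore ask how well a sampler can interpolate when each parent chooses its edges without knowing its partner.

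This paper makes three contributions, stated here for fixed $\lambda$ and features in $[0,1]^d$. First, we prove a lower bound for every $d\ge2$. It covers all alignment-free samplers that keep a $\lambda$-fraction of the neighbors in each box, up to square-root error. If the transport error is at most $S$ times the distance between the parents plus $\Delta^{1-1/d}/R$, then on some graph $S=\Omega(\log\min\{R,\Delta\})$. Second, we match this bound for every fixed $d\ge3$ by changing only the correlations between the masks of iGraphMix. Last, for $\ell_1$ and $\ell_2$ features we remove the additive error altogether, with $S=2\lambda(1-\lambda)(1+4\log_2\Delta)$ in every dimension.

## 2 Related Works

**Mixup with Alignment** PointMixup (Chen et al., 2020) interpolates point clouds along an optimal matching. For graph classification, Ling et al. (2023) use soft node alignments and Ma et al. (2023) use fused Gromov–Wasserstein transport. These methods compute a correspondence for each pair. Our results measure the cost of omitting it. We compare neighborhoods by the padded matching distance that underlies the tree mover's distance of Chuang & Jegelka (2022).

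**Correlated Sampling** Shared randomness makes samples from similar inputs similar (Broder, 1997; Kleinberg & Tardos, 2002; Charikar, 2002). The closest work to ours is Li & Anantharam (2019). They draw one point from each distribution so that all pairs are coupled nearly optimally, and obtain a factor $O(\sqrt d\log n)$ on a Euclidean grid of side $n$. Naor et al. (2025) sample many elements, but measure disagreement by symmetric difference and use no feature geometry.

Our construction borrows random priorities from this literature. It also uses shifted quadtrees (Indyk & Thaper, 2003), random coordinate cuts (Andoni et al., 2008), and the idea of charging a cell its average distance instead of its diameter (Chen et al., 2022). The additional task here is to couple entire Bernoulli samples.

**Lower Bounds for Transport** A scheme that samples one point embeds the transport distance into $L_1$. It is therefore subject to the lower bounds of Naor & Schechtman (2007) and Gartland & Ostrovskii (2026). This argument does not apply to a sample containing a constant fraction of the points, which is itself a point set (see Remark 3.1(c)). We instead use the fact that edge counts are integers. The obstruction resembles the impossibility theorems of apportionment (Balinski & Young, 1982), and its proof is in the spirit of rigidity estimates for incompatible gradients (Chaudhuri & Müller, 2004).

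## 3 Preliminaries

**Notations** Fix $\lambda\in(0,1)$ and let $\kappa=\lambda(1-\lambda)$. Each node $u$ carries a vector $x_u\in\mathbb R^d$, and $|\cdot|$ is either the $\ell_1$ or the $\ell_2$ norm. Labeled nodes have degree at most $\Delta$, where $\Delta\ge2$. As in the analysis of Jeong et al. (2024), no two labeled nodes are adjacent. We write multisets as counting measures, so the neighborhood of $v$ is $N_v=\sum_{u\sim v}\delta_{x_u}$. The size of a multiset $M$ is $|M|$. Constants $c,C>0$ are absolute, and $C_d$ depends only on $d$. Their values may change between lines.

**Transport Norm** For a finitely supported signed measure $\nu$, let
$$
\|\nu\|=\sup\Big\{\int h\,d\nu:\ h\text{ is 1-Lipschitz},\ h(0)=0\Big\}.
$$
Thus $\|N_v-N_{v'}\|$ is the largest difference between the two nodes that sum aggregation of such messages can produce. By Kantorovich–Rubinstein duality,
$$
\|\nu\|=\min\Big\{\sum_j|w_j|\,|p_j-p'_j|:\ \nu=\sum_jw_j(\delta_{p_j}-\delta_{p'_j})\text{ on }\mathbb R^d\setminus\{0\}\Big\}.\tag{1}
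$$
In particular, $\|N_v-N_{v'}\|$ is the cost of an optimal matching after both neighborhoods are padded with zero vectors to size $\Delta$.

**Edge Samplers** Given parents $v\ne v'$, an edge sampler keeps random sets of their edges, with feature multisets $A\le N_v$ and $B\le N_{v'}$. The virtual neighborhood is $A+B$. Its deviation from the mixture described by the mixed label is
$$
\operatorname{Dev}(v,v')=\mathbb E\,\big\|A+B-\lambda N_v-(1-\lambda)N_{v'}\big\|.
$$
A sampler is *Bernoulli* if each of $A$ and $B$, considered alone, keeps edges independently, with probabilities $\lambda$ and $1-\lambda$ respectively.

A sampler is *alignment-free* if it draws one random family $(A_v,B_v)_v$ before the pairing and uses $A=A_v$, $B=B_{v'}$. The family may depend on the whole graph and its labels, and may be arbitrarily correlated. Such a sampler is *balanced* if, for every labeled $v$ and every axis-parallel box $I$,
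$$
\mathbb E\,|A_v(I)-\lambda N_v(I)|\le\sqrt{N_v(I)}.\tag{2}
$$
Bernoulli samplers satisfy (2) by the variance formula. iGraphMix, with the independent masks of its Algorithm 1, is alignment-free and Bernoulli.

*Remark* 3.1 (Three baselines).

(a) For features in $[0,1]^d$ with $d\ge3$, iGraphMix has $\operatorname{Dev}\le C_d\Delta^{1-1/d}$. There are parents with $N_v=N_{v'}$ for which $\operatorname{Dev}\ge\frac\kappa2\Delta^{1-1/d}$.

(b) With alignment, a Bernoulli sampler achieves $\operatorname{Dev}\le2\kappa\|N_v-N_{v'}\|$. For $d=1$, so does an alignment-free Bernoulli sampler.

(c) Copying one entire parent, chosen by a shared coin of bias $\lambda$, is alignment-free and achieves the bound in (b). It mixes no neighborhoods. Any growing lower bound therefore needs a condition such as (2).

## 4 Our Method: Coordinated Masks

Suppose two articles each cite ten similar works on one topic. Their mixture should also cite ten such works. This happens if, whenever the first article supplies $k$ references, the second supplies $10-k$. The articles can agree on $k$ through shared random numbers attached to the topic, without comparing their bibliographies. We apply this idea to a hierarchy of topics.

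Let $\Gamma$ be the finite set of feature vectors, together with $0$. A *hierarchy* is a finite sequence of successively finer partitions of $\Gamma$, ending in singletons. Their parts are *cells*. Cells at different levels are regarded as distinct, and those of the first partition are *top cells*.

**Definition 4.1** (Coordinated masks). For each cell $Q$ and integer $j\ge1$, draw a priority $U(Q,j)\sim\mathrm{Unif}[0,1]$ and a coin $\xi(Q,j)\sim\mathrm{Bern}(\lambda)$. These variables are independent and shared by all nodes. For a multiset $M$ in $Q$ and a budget $0\le k\le|M|$, define $\operatorname{Sel}_Q(M,k)$ recursively.

- If $Q=\{x\}$ is at the last level, return $k\delta_x$.
- Otherwise, create a *slot* $(Q',j)$ for each child $Q'$ of $Q$ and each $j\le M(Q')$. The $k$ slots with the smallest priorities win. Return $\sum_{Q'}\operatorname{Sel}_{Q'}(M|_{Q'},k_{Q'})$, where $k_{Q'}$ counts the winning slots of $Q'$.

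For a multiset $N$ in $\Gamma$, let
$$
a(N)=\sum_{Q\text{ top cell}}\operatorname{Sel}_Q\Big(N|_Q,\ \sum_{j\le N(Q)}\xi(Q,j)\Big).
$$
A labeled node $v$ pads $N_v$ with zeros to size $\Delta$ and applies $a$, choosing uniformly among entries with equal features. The selected real edges form $A_v$, and its other edges form $B_v$.

Given the shared randomness, each node uses only its own neighborhood. Appendix A specifies the two random hierarchies that we use.

## 5 Theoretical Analysis

Remark 3.1 exhibits two kinds of error. Independent masks have an additive error, whereas aligned masks have an error proportional to the distance between the parents. The next definition allows both.

**Definition 5.1** (Interpolation guarantee). For $S,\beta\ge0$, a sampler is *$(S,\beta)$-interpolating* on a graph if all distinct labeled nodes satisfy
$$
\operatorname{Dev}(v,v')\le S\,\|N_v-N_{v'}\|+\beta .
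$$
We call $S$ the *stretch*.

The lower bound starts from three piles of neighbors. If a neighbor moves between two piles, we would like the number sampled from the third pile to stay unchanged. Lemma 5.2 shows that an approximately proportional integer allocation must violate this wish by a constant amount on average.

Let $\mathbf e_j$ denote the coordinate vectors and write $\nabla_ju(t)=u(t+\mathbf e_j)-u(t)$.

**Lemma 5.2** (Three-pile rigidity). *There is an absolute constant $C_0\ge1$ with the following property. Let $T\ge1$ be an integer, and let $u=(u_1,u_2)$ map $\{t\in\mathbb Z_{\ge0}^2:t_1+t_2\le T\}$ to $\mathbb R^2$. Suppose that $\nabla_1u_1\in\mathbb Z-\lambda$ wherever it is defined. For $t_1+t_2\le T-1$, put*
$$
\begin{aligned}
\operatorname{Def}(t)&=|\nabla_2u_1(t)|+|\nabla_1u_2(t)|+|(\nabla_1-\nabla_2)(u_1+u_2)(t)|,\\
\operatorname{Amp}(t)&=\|u(t)\|_1+\|u(t+\mathbf e_1)\|_1+\|u(t+\mathbf e_2)\|_1 .
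\end{aligned}
$$
*Then, for $t$ uniform in this range,*
$$
\kappa\le C_0\,\mathbb E_t\big[\operatorname{Def}(t)+\operatorname{Amp}(t)/T\big].
$$

In two or more dimensions, we can join each pair of piles by a path that avoids the third. A violation then forces sampled mass to be transported far from the neighbor that moved. This happens at every distance scale, and the costs of different scales add up.

**Theorem 5.3** (Lower bound). *Let $d\ge2$, $\Delta\ge2$, and $R\in[2,\infty]$. There is a graph of maximum degree at most $\Delta$, with features in $[0,1]^d$, on which every balanced alignment-free $(S,\Delta^{1-1/d}/R)$-interpolating sampler satisfies*
$$
S\ \ge\ c\,\kappa\log\min\{R,\Delta\}-C .
$$

Coordinated masks attain this rate.

**Theorem 5.4** (Upper bounds). *On every graph as in Section 3, Definition 4.1 gives alignment-free Bernoulli samplers with the following guarantees.*

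*(a) For arbitrary features in any dimension, the cut hierarchy is $\big(2\kappa(1+4\log_2\Delta),\,0\big)$-interpolating.*

*(b) For features in $[0,1]^d$ with $d\ge3$, and any $2\le R<\infty$, a suitable hierarchy is $\big(C_d\,\kappa\log R,\ \Delta^{1-1/d}/R\big)$-interpolating.*

Combining the two theorems determines the trade-off.

**Corollary 5.5.** *Fix $\lambda$ and $d\ge3$, and consider features in $[0,1]^d$. At additive error $\Delta^{1-1/d}/R$, the best worst-case stretch of balanced alignment-free samplers is*
$$
\Theta\big(\log\min\{R,\Delta\}\big)\qquad\text{as }\min\{R,\Delta\}\to\infty .
$$
*At additive error zero, it is $\Theta(\log\Delta)$ for every $d\ge2$, with constants independent of $d$. Both statements also hold for alignment-free Bernoulli samplers.*

Thus improving the additive error of iGraphMix by any fixed power of $\Delta$ costs as much stretch, up to a constant, as removing it completely. With alignment, the stretch is at most $1/2$.

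We finally consider the two-layer GCN $Z=\bar{\boldsymbol A}\,\sigma(\bar{\boldsymbol A}XW_1)W_2$ analyzed by Jeong et al. (2024). It has scalar output, ReLU activation, and adjacency operator $\bar{\boldsymbol A}=\boldsymbol A+\boldsymbol I$. Their Lemma B.1 treats the hidden state of a virtual node as the interpolation of its parents' states. Its proof applies ReLU additively, which is not exact in general. Coordinated masks give a quantitative interpolation bound for the output.

**Corollary 5.6.** *Apply Theorem 5.4(a) with the $\ell_1$ norm and $x_u=(X_u,(\bar{\boldsymbol A}X)_u)$. Let $\tilde Z_{v,v'}$ be the output at a virtual node that has feature $\lambda X_v+(1-\lambda)X_{v'}$ and reads its sampled neighbors' states from the original graph. Then*
$$
\mathbb E\sup_{W_1,W_2}\big|\tilde Z_{v,v'}-\lambda Z_v-(1-\lambda)Z_{v'}\big|
\le2\kappa\omega^2\Big(\|X_v-X_{v'}\|_1+(2+4\log_2\Delta)\|N_v-N_{v'}\|\Big),
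$$
*where the supremum is over weights of any width whose absolute row sums are at most $\omega$.*

All proofs are in Appendix B.

## 6 Conclusion

**Summary** Correlating the masks of iGraphMix removes its additive interpolation error while preserving the sampling law at each parent. The price is logarithmic stretch. For fixed $\lambda$ and $d\ge3$, we determined the optimal worst-case trade-off between the two errors over all balanced alignment-free samplers, up to constants.

**Future Works** One question is the optimal stretch when neighbors are compared by their full computation trees. Another is how quickly the stretch falls when the two parents may exchange a limited number of bits.

# Appendices

## A Implementation Details of Coordinated Masks

Both hierarchies are drawn independently of the priorities and coins.

**Cut Hierarchy** There is a measure $\mu$ on halfspaces such that
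$$
\mu\{H:H\text{ separates }x\text{ and }y\}=|x-y|.\tag{3}
$$
For $\ell_1$, take the halfspaces $\{p:p_i\le\theta\}$ with Lebesgue measure on $\theta$ for each $i$. For $\ell_2$, take $\{p:\langle p,w\rangle\le\theta\}$ with a uniform unit vector $w$ and Lebesgue measure on $\theta$, and normalize.

The halfspaces that split $\Gamma$ have finite measure. Let them arrive as a Poisson process with intensity $d\mu\,dt$. Draw $\zeta\sim\mathrm{Unif}[0,1]$ and record the induced partitions at times $t_i=2^{i+\zeta}$, $i\in\mathbb Z$. Keep the levels from the last trivial partition to the first partition into singletons. There are almost surely finitely many. If $|\Gamma|=1$, use a single level.

**Grid Hierarchy** The parameters are a power of two $\ell\le1$ and a spacing $\eta<\ell$. Round all features down to $\eta\mathbb Z^d$ and select edges according to the rounded features. Shift the dyadic grid by a uniform vector in $[0,1)^d$. Level $i$ is given by its half-open cubes of side $\ell2^{-i}$, for $0\le i\le L=\lceil\log_2(\ell/\eta)\rceil$. A cube at level $L$ contains at most one point of $\eta\mathbb Z^d$.

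## B Proofs in Theoretical Analysis

### B.1 Proof of Lemma 5.2

Identify $\mathbb R^2$ with $\mathbb C$, and let $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. We use the Calderón–Zygmund weak-type estimate for the Beurling transform (Astala et al., 2009, Chapter 4). It states that every compactly supported Lipschitz function $w:\mathbb C\to\mathbb C$ satisfies
$$
\operatorname{area}\{|\partial w|\ge\tau\}\le\frac C\tau\int|\bar\partial w|\qquad(\tau>0).
$$
Since $\partial_1=\partial+\bar\partial$, Markov's inequality then gives
$$
\operatorname{area}\{|\partial_1w|\ge\tau\}\le\frac C\tau\int|\bar\partial w|.\tag{4}
$$

Divide $\Theta=\{t\in\mathbb R_{\ge0}^2:t_1+t_2\le T\}$ into lower triangles $(t,t+\mathbf e_1,t+\mathbf e_2)$ and upper triangles $(t+\mathbf e_1,t+\mathbf e_2,t+\mathbf e_1+\mathbf e_2)$. Extend $u$ affinely on each and put $F=u_1+iu_2$. Then
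$$
2\bar\partial F=(\partial_1u_1-\partial_2u_2)+i(\partial_1u_2+\partial_2u_1).
$$
On the lower triangle at $t$ we have $\partial_ju=\nabla_ju(t)$. Each bracket is at most $\operatorname{Def}(t)$ in absolute value, so $|\bar\partial F|\le\operatorname{Def}(t)$.

On the upper triangle at $t$, both partial derivatives differ from their lower-triangle values by $m=\nabla_1\nabla_2u(t)$. Its coordinates are
$$
m_1=\nabla_2u_1(t+\mathbf e_1)-\nabla_2u_1(t),\qquad
m_2=\nabla_1u_2(t+\mathbf e_2)-\nabla_1u_2(t).
$$
Hence $\|m\|_1\le2\operatorname{Def}(t)+\operatorname{Def}(t+\mathbf e_1)+\operatorname{Def}(t+\mathbf e_2)$. Also, every lattice point of $\Theta$ is a vertex of some lower triangle and of at most six triangles. Summing over triangles gives
$$
\int_\Theta|\bar\partial F|\le C\sum_t\operatorname{Def}(t),\qquad
\int_\Theta|F|\le C\sum_t\operatorname{Amp}(t).
$$

Rescale a fixed smooth cutoff to obtain $0\le\chi\le1$ that is supported inside $\Theta$, is $(C/T)$-Lipschitz, and equals one on an open set of area $cT^2$. On every small triangle, $\partial_1u_1\in\mathbb Z-\lambda$. Thus $|\partial_1F|\ge\min\{\lambda,1-\lambda\}\ge\kappa$ almost everywhere. Applying (4) to $w=\chi F$ with $\tau=\kappa$ yields
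$$
c\,\kappa T^2\le C\int|\bar\partial(\chi F)|\le C\sum_t\big(\operatorname{Def}(t)+\operatorname{Amp}(t)/T\big).
$$
The sum has $T(T+1)/2\le T^2$ terms, which proves the lemma. $\square$

### B.2 Proof of Theorem 5.3

**Parameters** For an integer $J\ge1$, set
$$
n=4\cdot10^J,\qquad D=\big\lceil(24C_0n^2/\kappa)^2\big\rceil .
$$
We prove that
$$
12nD\le\min\{R,\Delta\}\quad\Longrightarrow\quad S\ge\frac{\kappa J}{640C_0}-2.\tag{5}
$$
This suffices. Indeed, $12nD\le C_110^{5J}/\kappa^2$ for an absolute constant $C_1$, so we may take
$$
J=\Big\lfloor\tfrac15\log_{10}\big(\kappa^2\min\{R,\Delta\}/C_1\big)\Big\rfloor .
$$
If this integer is not positive, the conclusion of (5) holds trivially. The theorem follows because $\kappa\log(1/\kappa)$ is bounded.

**The Graph** Let $q=\lfloor\Delta/D\rfloor$ and $b=\lceil q^{1/d}\rceil$. We rescale the feature cube to $[0,3nb]^d$. This leaves $S$ and condition (2) unchanged. Since $q\ge\Delta/(2D)$ and $b\le2\Delta^{1/d}$, the rescaled additive error satisfies
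$$
\beta=3nb\,\Delta^{1-1/d}/R\le q.
$$

Let $\mathbb G=\{1,\dots,n\}^2\times\{0\}^{d-2}$. A *grid edge* joins two points of $\mathbb G$ at distance one. There are at most $2n^2$ grid edges. Choose a set $\mathcal O$ of $q$ distinct offsets from $(n,\dots,n)+3n\{0,\dots,b-1\}^d$.

For each multiset $N$ of size $D$ in $\mathbb G$, create two labeled nodes $v(N)$ and $v^*(N)$. Give each its own $qD\le\Delta$ unlabeled leaves, whose features consist of one translate of $N$ by each $g\in\mathcal O$. Labeled nodes have feature zero.

Put $\psi_v=A_v-\lambda N_v$ and $\psi'_v=B_v-(1-\lambda)N_v$, and abbreviate $\psi(N)=\psi_{v(N)}$. For a multiset $M$ of size $D-1$ in $\mathbb G$ and an arbitrarily oriented grid edge $e=(x,y)$, define
$$
\nu_{M,e}=\psi(M+\delta_x)-\psi(M+\delta_y).
$$
With $v^*=v^*(M+\delta_y)$, we have
$$
\nu_{M,e}=\big(\psi(M+\delta_x)+\psi'_{v^*}\big)-\big(\psi(M+\delta_y)+\psi'_{v^*}\big).
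$$
The two brackets are the errors of pairs of parents at distances at most $q$ and $0$. Therefore
$$
\mathbb E\|\nu_{M,e}\|\le Sq+2\beta\le(S+2)q.\tag{6}
$$

**Three Piles at Each Scale** Fix an offset $g\in\mathcal O$ and a scale $s\in\{1,10,\dots,10^{J-1}\}$. Draw the following independently of each other and of the sampler:

- a multiset $M$, uniform among all multisets of size $D-1$ in $\mathbb G$;
- a center $z$, uniform among the $n^2/4$ points of $\mathbb G$ with $n/4<z_1,z_2\le3n/4$;
- a number $\theta$, uniform in $(0,s)$.

Define three sites and three boxes by
$$
x_0=z-5s\,\mathbf e_2,\qquad x_1=z-2s\,\mathbf e_1,\qquad x_2=z+2s\,\mathbf e_1,
$$
$$
I_0=\{p:\|p-z\|_\infty\le3s+\theta\},\qquad I_1=I_0\cap\{p_1-z_1\le\theta\},\qquad I_2=I_0\setminus I_1.
$$
Then $x_1\in I_1$, $x_2\in I_2$, and $x_0\notin I_0$. The box $I_0+g$ avoids the origin and every translate $\mathbb G+g'$ with $g'\ne g$. Put
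$$
Y_{g,s}=\sum_{k=0}^2\Big|\big(\psi(M+\delta_{x_i})-\psi(M+\delta_{x_j})\big)(I_k+g)\Big|,
$$
where $\{i,j\}=\{0,1,2\}\setminus\{k\}$ in the $k$-th term. We bound $\mathbb EY_{g,s}$ from both sides.

**Each Scale Has a Cost** Condition on $z$, $\theta$, and the restriction of $M$ to $\mathbb G\setminus\{x_0,x_1,x_2\}$. This fixes $T=M(\{x_0,x_1,x_2\})+1$. The pair $t=(M(x_1),M(x_2))$ is then uniform on the nonnegative integer pairs with $t_1+t_2\le T-1$.

For $t_1+t_2\le T$, let $N(t)$ agree with $M$ off the three sites and have multiplicities $T-t_1-t_2,\ t_1,\ t_2$ at $x_0,x_1,x_2$. Set
$$
u_k(t)=\psi(N(t))(I_k+g),\qquad k=1,2.
$$
The multisets $M+\delta_{x_0}$, $M+\delta_{x_1}$, $M+\delta_{x_2}$ correspond to $t$, $t+\mathbf e_1$, $t+\mathbf e_2$. Hence $Y_{g,s}=\operatorname{Def}(t)$.

Passing from $t$ to $t+\mathbf e_1$ adds exactly one neighbor to $I_1+g$. Sampled counts are integers, so $\nabla_1u_1\in\mathbb Z-\lambda$. Each box contains at most $D$ neighbors, so (2) gives $\mathbb E\operatorname{Amp}(t)\le6\sqrt D$. Apply Lemma 5.2 to each outcome of the sampler and average. The conditional expectation of $Y_{g,s}$ is at least
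$$
\frac\kappa{C_0}-\frac{6\sqrt D}T.
$$
By the choice of $D$, this is at least $\kappa/(2C_0)$ whenever $T\ge D/(2n^2)$.

For fixed $z$, the probability that $M(x_0)=j$ is proportional to the number of multisets of size $D-1-j$ on $n^2-1$ sites. It is therefore nonincreasing in $j$. At $j=0$ it equals $(n^2-1)/(D+n^2-2)\le n^2/D$. Since $T\ge M(x_0)+1$, we obtain $\Pr[T<D/(2n^2)]\le1/2$. Consequently,
$$
\mathbb EY_{g,s}\ge\frac\kappa{4C_0}.\tag{7}
$$

**The Costs Add Up** For each outcome of $\nu_{M,e}$, choose an optimal representation in (1). Let $\Lambda_{M,e}$ be the measure that gives each segment $[p_j,p'_j]$ density $|w_j|$ with respect to length in the norm $|\cdot|$. Its total mass is $\|\nu_{M,e}\|$. With $m_e$ the midpoint of $e$, define the shells
$$
\Omega_{e,g,s}=\{p:\ s\le\|p-m_e-g\|_\infty<10s\}.
$$
Their radii are at most $n/4$, and distinct offsets are at $\ell_\infty$ distance at least $3n$. Thus, for fixed $e$, the shells are disjoint as $(g,s)$ varies.

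The boundary of the planar rectangle $z+[-2s,2s]\times[-5s,0]\times\{0\}^{d-2}$ is a cycle of grid edges. The three sites divide it into three paths. Let $P_k$ be the path that avoids $x_k$.

- $P_0$ is the top side. It lies within $\ell_\infty$ distance $2s$ of $z$, and so at distance at least $s$ from $\partial I_0$.
- $P_1$ uses the bottom and right sides. It is at $\ell_\infty$ distance at least $s$ from $I_1$.
- $P_2$ uses the bottom and left sides. It is at $\ell_\infty$ distance at least $s$ from $I_2$.

All $\ell_\infty$ distances between the rectangle and the boxes are at most $9s$. Therefore, for every $\theta$,
$$
\partial(I_k+g)\subset\Omega_{e,g,s}\qquad\text{whenever }e\in P_k.
$$

Let $e\in P_k$. A segment contributes to $\nu_{M,e}(I_k+g)$ only if it meets $\partial(I_k+g)$, and then it contributes at most $|w_j|$ in absolute value. A meeting point $p$ lies in $\Omega_{e,g,s}$ and satisfies
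$$
\theta=\|p-g-z\|_\infty-3s\qquad\text{or}\qquad\theta=p_1-g_1-z_1 .
$$
Both right-hand sides are 1-Lipschitz in $p$. The set of such $\theta$ thus has measure at most twice the length of the part of the segment inside $\Omega_{e,g,s}$. It follows that
$$
\mathbb E_\theta\,|\nu_{M,e}(I_k+g)|\le\frac2s\,\Lambda_{M,e}(\Omega_{e,g,s}).
$$

Telescope the $k$-th term of $Y_{g,s}$ along $P_k$. A given grid edge lies on the rectangle for at most $10s$ of the $n^2/4$ centers. Hence
$$
\mathbb E_{z,\theta}\,Y_{g,s}\le\frac{80}{n^2}\sum_e\Lambda_{M,e}(\Omega_{e,g,s}).
$$
Sum over the $qJ$ pairs $(g,s)$ and take expectations. By (7), disjointness of the shells, and (6),
$$
\frac{qJ\kappa}{4C_0}\le\frac{80}{n^2}\sum_e\mathbb E\|\nu_{M,e}\|\le160(S+2)q.
$$
This proves (5). $\square$

### B.3 Proof of Theorem 5.4

From now on, $\psi(N)=a(N)-\lambda N$. Since $B_{v'}=N_{v'}-A_{v'}$, the deviation is $\mathbb E\|\psi(N)-\psi(N')\|$, where $N,N'$ are the padded neighborhoods. We first fix an arbitrary hierarchy.

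**Lemma B.1.** *$\operatorname{Sel}_Q(M,k)$ has the law of $k$ points sampled from $M$ without replacement. For $k<|M|$,*
$$
\operatorname{Sel}_Q(M,k+1)-\operatorname{Sel}_Q(M,k)=\delta_y,\qquad y\sim M/|M|.
$$

*Proof.* The winners form a uniform $k$-subset of the slots, and different children use independent priorities. Induction on the depth gives the first claim. Raising the budget by one adds one winner, so by induction it adds one point to the output. By the first claim, the expected added measure is $M/|M|$. $\square$

A uniform subset whose size is binomial is a Bernoulli sample. Thus the sampler is Bernoulli for every hierarchy, and each cell $Q$ receives a $\mathrm{Bin}(N(Q),\lambda)$ budget. It is alignment-free by construction.

For a multiset $M$ and a point $x\in Q$, define
$$
r_x(Q)=\frac{\int_Q|y-x|\,dM(y)}{M(Q)+1},\qquad V_x(Q)=\sum_{Q'}r_x(Q'),
$$
where $Q'$ ranges over $Q$ and its descendants that contain $x$.

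**Lemma B.2** (Inserting a neighbor). *Let $M$ be a multiset in $Q$ and let $x\in Q$. Let $K\sim\mathrm{Bin}(|M|,\lambda)$ and $\xi\sim\mathrm{Bern}(\lambda)$ be independent of each other and of the priorities used by $\operatorname{Sel}_Q$. Then*
$$
\mathbb E\big\|\operatorname{Sel}_Q(M+\delta_x,K+\xi)-\operatorname{Sel}_Q(M,K)-\xi\delta_x\big\|\le2\kappa V_x(Q).
$$

*Proof.* The measure vanishes at the last level. Otherwise, let $Q'$ be the child containing $x$, and put $n=|M|+1$ and $k=K+\xi$. Inserting $x$ creates one new slot. Let $\xi'$ indicate that this slot wins in $\operatorname{Sel}_Q(M+\delta_x,k)$. The measure in the statement is $E_1+E_2$, where
$$
\begin{aligned}
E_1&=\operatorname{Sel}_Q(M+\delta_x,k)-\operatorname{Sel}_Q(M,k-\xi')-\xi'\delta_x,\\
E_2&=\operatorname{Sel}_Q(M,k-\xi')-\operatorname{Sel}_Q(M,k-\xi)+(\xi'-\xi)\delta_x.
\end{aligned}
$$

The same old slots win in both selections in $E_1$. If $K'$ of them belong to $Q'$, then
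$$
E_1=\operatorname{Sel}_{Q'}(M|_{Q'}+\delta_x,K'+\xi')-\operatorname{Sel}_{Q'}(M|_{Q'},K')-\xi'\delta_x.
$$
Since $k\sim\mathrm{Bin}(n,\lambda)$, the winning indicators of the $n$ slots are independent $\mathrm{Bern}(\lambda)$ variables. They are also independent of deeper priorities. By induction, $\mathbb E\|E_1\|\le2\kappa V_x(Q')$.

The term $E_2$ vanishes unless $\xi\ne\xi'$, in which case it equals $\pm(\delta_y-\delta_x)$ by Lemma B.1. The triple $(K,\xi,\xi')$ depends on the priorities only through the rank of the new slot. That rank is independent of the relative order of the old slots and of deeper priorities, which together determine $\operatorname{Sel}_Q(M,\cdot)$. Hence $y\sim M/|M|$ conditionally on the triple.

Given $k$, the variables $\xi,\xi'$ are independent $\mathrm{Bern}(k/n)$. Therefore
$$
\Pr[\xi\ne\xi']=\frac{2\,\mathbb E[k(n-k)]}{n^2}=2\kappa\,\frac{n-1}n.
$$
This gives $\mathbb E\|E_2\|=2\kappa r_x(Q)$ and completes the induction. $\square$

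**Lemma B.3** (Moving a neighbor). *Let $x\ne x'$ lie in the same top cell, and let $P$ be their deepest common cell. Then*
$$
\mathbb E\|\psi(M+\delta_x)-\psi(M+\delta_{x'})\|\le2\kappa\big(|x-x'|+V_x(P)+V_{x'}(P)\big).
$$

*Proof.* The two inputs have equal counts in all cells except proper descendants of $P$. Their selections agree outside $P$, and $P$ receives the same budget in both. This budget is $\mathrm{Bin}(M(P)+1,\lambda)$ and is independent of the priorities used by $\operatorname{Sel}_P$. Represent it as $K+\xi$ and apply Lemma B.2 to $M|_P$, once for $x$ and once for $x'$. What remains is $(\xi-\lambda)(\delta_x-\delta_{x'})$, whose expected norm is $2\kappa|x-x'|$. $\square$

**Proof of (a)** Let $Q_t(x)$ be the set of points not separated from $x$ by time $t$, and write $r(t;M)=r_x(Q_t(x))$. We first show that every multiset $M$ satisfies
$$
\int_0^\infty\mathbb E\,r(t;M)\,dt\le\ln(|M|+1).\tag{8}
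$$
The process $Q_t(x)$ is a finite-state Markov jump process. Put $n_t=M(Q_t(x))+1$. A cut $H$ that removes $j_H$ points of $M$ decreases $\ln n_t$ by at least $j_H/n_t$. By (3), $\int j_H\,d\mu(H)=n_t\,r(t;M)$. Hence $-\frac d{dt}\mathbb E\ln n_t\ge\mathbb E\,r(t;M)$. Integrating and using $1\le n_t\le|M|+1$ proves (8).

Now let $|M|=\Delta-1$ and $x\ne x'$. Let $\mathcal H$ be the set of halfspaces separating $x$ and $x'$, and let $G(t)$ count those that arrive by time $t$. The cell $Q_{t_i}(x)$ contributes to $V_x(P)$ only if $G(2t_i)\ge1$. Averaging over $\zeta$ gives
$$
\mathbb EV_x(P)\le\frac1{\ln2}\int_0^\infty\mathbb E\big[r(t;M)\,G(2t)\big]\,\frac{dt}t.
$$
By independence of increments,
$$
\mathbb E\big[r(t;M)(G(2t)-G(t))\big]=t\,|x-x'|\,\mathbb E\,r(t;M).
$$
For the remaining part we use the Mecke formula (Last & Penrose, 2017, Theorem 4.1). For a Poisson process $\Pi$ of intensity $\rho$ and measurable $f\ge0$, it states that $\mathbb E\sum_{y\in\Pi}f(y,\Pi)=\int\mathbb Ef(y,\Pi+\delta_y)\,d\rho(y)$. Adding a cut $H$ before time $t$ has the effect of replacing $M$ by its restriction $M_H$ to the side containing $x$. Thus
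$$
\mathbb E\big[r(t;M)G(t)\big]=t\int_{\mathcal H}\mathbb E\,r(t;M_H)\,d\mu(H).
$$
Applying (8) to $M$ and to each $M_H$ yields $\mathbb EV_x(P)\le2|x-x'|\log_2\Delta$. The same bound holds for $x'$, so Lemma B.3 gives
$$
\mathbb E\|\psi(M+\delta_x)-\psi(M+\delta_{x'})\|\le2\kappa(1+4\log_2\Delta)\,|x-x'|.
$$
Finally, transform one padded neighborhood into the other by moving one point at a time along an optimal matching. The triangle inequality proves (a). $\square$

For (b), we need a form of the classical dyadic transport estimate (Dudley, 1969).

**Lemma B.4.** *Let $d\ge3$, let $N$ be a multiset of at most $\Delta$ points in $[0,1]^d$, and let $A$ be a Bernoulli sample of $N$ with rate $\lambda$. Fix any shifted dyadic grid and a power of two $\ell\le1$. Let $o(x)$ be the lower corner of the cube of side $\ell$ containing $x$. Then the image of $A-\lambda N$ under $o$ satisfies*
$$
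\mathbb E\|o_\#(A-\lambda N)\|\le C_d\sqrt\Delta\,\ell^{1-d/2}.
$$

*Proof.* For sides $\tau=\ell,2\ell,\dots$ below one, move the signed mass at the corner of each cube to the corner of its parent. At $\tau=1$, move it to the origin. Each move has length at most $d\tau$. At most $(2/\tau)^d$ cubes of side $\tau$ meet $[0,1]^d$, so Cauchy–Schwarz gives
$$
\sum_{Q\text{ of side }\tau}\mathbb E|(A-\lambda N)(Q)|\le\sum_Q\sqrt{N(Q)}\le\sqrt{(2/\tau)^d\Delta}.
$$
Multiply by $d\tau$ and sum the geometric series. $\square$

**Proof of (b)** It suffices to obtain additive error $C_d\Delta^{1-1/d}/R$, since we may then replace $R$ by $C_dR$. If $R^2\ge\Delta^{1/d}$, then $\log\Delta\le2d\log R$ and (a) applies. Otherwise use the grid hierarchy with
$$
R^2\Delta^{-1/d}\le\ell<2R^2\Delta^{-1/d},\qquad\eta=R^{-2}\Delta^{-1/d}.
$$
Then $\ell\le1$ and $L+1\le C\log R$.

We first work with the rounded features. Split $\psi$ into a coarse part $o_\#\psi$ and a fine part $\psi^{\mathrm f}=\psi-o_\#\psi$. By Lemma B.4, each coarse part has expected norm at most
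$$
C_d\Delta^{1-1/d}R^{2-d}\le C_d\Delta^{1-1/d}/R.
$$

Condition on the grid, and suppose that $x,x'$ are first separated at level $i$. We claim that
$$
\mathbb E\|\psi^{\mathrm f}(M+\delta_x)-\psi^{\mathrm f}(M+\delta_{x'})\|\le2\kappa\big(|x-x'|+8d\ell2^{-i}\big).\tag{9}
$$
A cell $Q$ at level $j$ has diameter at most $d\ell2^{-j}$, so $V_x(Q)\le2d\ell2^{-j}$. If $i\ge1$, the two coarse parts coincide and (9) follows from Lemma B.3.

If $i=0$, compare each input with $M$. The difference $\psi^{\mathrm f}(M+\delta_x)-\psi^{\mathrm f}(M)$ is the measure in Lemma B.2 for the top cell of $x$, plus $(\xi-\lambda)(\delta_x-\delta_{o(x)})$. Its expected norm is at most $2\kappa\cdot3d\ell$. The same holds for $x'$, which proves (9).

The random grid separates $x,x'$ at level $i$ with probability at most $\sqrt d\,|x-x'|/(\ell2^{-i})$. Averaging (9) and telescoping along an optimal matching gives
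$$
\mathbb E\|\psi^{\mathrm f}(N)-\psi^{\mathrm f}(N')\|\le S\|N-N'\|,\qquad S=2\kappa\big(1+8d^{3/2}(L+1)\big)\le C_d\kappa\log R.
$$
Undoing the rounding changes both the deviation and the distance between the parents by at most $2d\eta\Delta$. This adds at most $2d\eta\Delta(S+1)\le C_d\Delta^{1-1/d}/R$ to the error. $\square$

### B.4 Proof of Remark 3.1

(a) Choose a power of two $\ell\in[\Delta^{-1/d},2\Delta^{-1/d})$. Moving all points to their corners changes $A-\lambda N_v$ by at most $d\ell\Delta$ in norm. Lemma B.4 then gives $\mathbb E\|A-\lambda N_v\|\le C_d\Delta^{1-1/d}$, and the same argument applies to $B$.

For the lower bound, let $b=\lceil\Delta^{1/d}\rceil$. Give the two parents disjoint sets of neighbors carrying the same $\Delta$ distinct features from $\{1/b,\dots,1\}^d$. At each feature, the error has mass $\pm1$ with probability $2\kappa$ and zero otherwise. Any assignment of values $\pm1/(2b)$ to these features, with value zero at the origin, extends to a 1-Lipschitz function. Hence $\operatorname{Dev}\ge\kappa\Delta/b\ge\frac\kappa2\Delta^{1-1/d}$.

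(b) Let $(p_j,p'_j)$ be an optimal matching of the padded neighborhoods. Draw independent $\xi_j\sim\mathrm{Bern}(\lambda)$, and keep $p_j$ if $\xi_j=1$ and $p'_j$ otherwise. The error is $\sum_j(\xi_j-\lambda)(\delta_{p_j}-\delta_{p'_j})$, and $\mathbb E|\xi_j-\lambda|=2\kappa$. For $d=1$, matching by rank is optimal, so all nodes can share one coin per rank.

(c) The error is $(\xi-\lambda)(N_v-N_{v'})$, where $\xi$ is the shared coin. $\square$

### B.5 Proof of Corollary 5.6

Let $z_u=(\bar{\boldsymbol A}X)_u$ and $\phi(z)=\sigma(zW_1)W_2$. Then $\phi(0)=0$, the function $\phi$ is $\omega^2$-Lipschitz in $\ell_1$, and $Z_v=\phi(z_v)+\sum_{u\sim v}\phi(z_u)$. Put
$$
\nu=A_v+B_{v'}-\lambda N_v-(1-\lambda)N_{v'},\qquad\bar z=\lambda z_v+(1-\lambda)z_{v'}.
$$
The first aggregation at the virtual node is $\tilde z=\bar z+\int X\,d\nu(X,z)$. The output error equals
$$
\big[\phi(\tilde z)-\phi(\bar z)\big]+\int\phi(z)\,d\nu(X,z)+\big[\phi(\bar z)-\lambda\phi(z_v)-(1-\lambda)\phi(z_{v'})\big].
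$$
For every sign vector $\varepsilon$, the functions $\omega^2\langle\varepsilon,X\rangle\pm\phi(z)$ are $\omega^2$-Lipschitz and vanish at the origin. Hence the absolute values of the first two terms sum to at most $\omega^2\|\nu\|$. The absolute value of the last term is at most
$$
2\kappa\omega^2\|z_v-z_{v'}\|_1\le2\kappa\omega^2\big(\|X_v-X_{v'}\|_1+\|N_v-N_{v'}\|\big).
$$
These bounds hold for all admissible weights at once. Taking expectations and applying Theorem 5.4(a) completes the proof. $\square$

## C Further Discussions

The results have three limitations. First, the lower bound is a worst-case statement about pairs of parents, and the transport norm takes a supremum over all Lipschitz messages. A single fixed network may see a smaller error. Second, the neighbors' states are held fixed. We do not analyze messages that travel from virtual nodes back into the graph, as they do in the batch implementation of iGraphMix. Third, sampling noise can also act as a regularizer, so a smaller interpolation error need not give higher test accuracy. We make no empirical claim about that effect.
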